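\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\diff}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}

\begin{document}

\title{Undecidability of Cluster Synchronization in Undirected Kuramoto Networks with Algebraic Weights}
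\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many sufficient conditions for cluster synchronization of Kuramoto oscillators are known. This paper proves that no computable condition is both necessary and sufficient, either for asymptotic stability or for almost global convergence. The networks are of the standard kind: sinusoidal coupling, an undirected graph with positive weights, and an external equitable partition into connected clusters of identical oscillators. The frequencies are rational and the weights are real algebraic numbers. For a fixed, sufficiently large network size, the halting problem is reduced to distinguishing (i) an asymptotically stable cluster synchronization manifold from an unstable one, and (ii) synchronization from almost every initial state from synchronization with probability below a prescribed level. The second result also holds for phase locking. The proofs store data in the logarithms of small phase differences. The weights are finely tuned, and the stable instances in (i) are not exponentially stable. Decidability of exponential stability is left open.
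\end{abstract}

\section{Introduction}

Groups of oscillators in a network often synchronize internally while keeping different rhythms. This behavior, called cluster synchronization, serves as a model of functional connectivity in the brain, and it is usually analyzed in the Kuramoto model. The basic problem is to tell from the weights and the natural frequencies whether a given pattern will appear. We show that, for two standard meanings of this question, no algorithm can do so.

\subsection{Conditions for Cluster Synchronization}

A pattern is invariant if the partition is external equitable and the natural frequencies agree within clusters \cite{Schaub}. Menara et al.\ \cite{Menara} gave sufficient conditions for its exponential stability. Kato and Ishii \cite{KatoIshii} treated the inter-cluster phase differences as a signal that drives the intra-cluster ones. They proved by averaging that weak inter-cluster coupling or a large finite frequency gap suffices, described the tradeoff between the two, and pointed out that their bound is conservative. In their regime the details of the driving signal do not matter. Our starting point is to ask what this signal can do otherwise.

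For phase locking on general graphs there is a similar gap between necessary and sufficient conditions \cite{Dorfler}. The closest hardness result that we know is due to Taylor \cite{Taylor}, who showed that detecting a nonzero stable equilibrium of a weighted Kuramoto network is NP-hard.

\subsection{Computation in Dynamical Systems}

Piecewise affine maps can simulate Turing machines \cite{Koiran,Siegelmann}, and their stability is undecidable \cite{Blondel1,Blondel2}. Turing complete polynomial flows on spheres were constructed in \cite{Cardona}. More recently, Korda \cite{Korda} proved that Lyapunov stability of polynomial vector fields is undecidable, and Shevchenko et al.\ \cite{Shevchenko} did the same for global asymptotic stability of homogeneous ones. In those works the nonlinearities can be designed freely. Switching between cluster states of oscillators has been used for finite-state computation, with designed coupling functions \cite{Orosz} or pulse coupling \cite{Neves}.

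We borrow the encoding of machines by piecewise affine maps from \cite{Koiran,Siegelmann}, and the idea of restarting a machine for ever longer runs from \cite{Blondel1,Korda}. Logarithmic coordinates are a standard tool near heteroclinic cycles \cite{Hofbauer}.

\subsection{Contributions and Paper Structure}

All networks below satisfy the standing assumptions of \cite{KatoIshii} and have rational frequencies and algebraic weights. The contributions are as follows.
\begin{enumerate}
\item For a fixed network size and partition, Lyapunov stability and asymptotic stability of the cluster synchronization manifold are undecidable. (Theorem~\ref{thm:local})
\item For each $\epsilon\in(0,1)$ there is a network size at which no algorithm distinguishes cluster synchronization with probability one from cluster synchronization with probability below $\epsilon$. The same holds for phase locking. (Theorem~\ref{thm:global})
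\item These properties cannot be characterized by a finite formula built from polynomials, eigenvalues, exponentials, and logarithms. (Corollary~\ref{cor})
\end{enumerate}

Section~\ref{sec:prelim} formulates the problem. Section~\ref{sec:real} realizes gradient flows approximately inside Kuramoto networks. Section~\ref{sec:machine} constructs a gradient flow that computes correctly in spite of the approximation, provided that finitely many eigenvalues are exact. Section~\ref{sec:main} proves the main results.

\subsection{Notations}

We write $\bbT^d=(\bbR/2\pi\bbZ)^d$ and denote the imaginary unit by $\ii$. Probability refers to normalized Lebesgue measure, written $|\cdot|$ for sets. The positive part $q_+=\max(q,0)$ is taken entrywise, and $\mathbf e_1$ is the first unit vector. Distances between vector fields are measured in the $C^3$ norm.

\section{Preliminaries}\label{sec:prelim}

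\subsection{Problem Formulation}

A \emph{network} $(A,\omega)$ is the system
\begin{align}
\dot\theta_i=\omega_i+\sum_{j=1}^N a_{ij}\sin(\theta_j-\theta_i),\quad i=1,\ldots,N, \label{eq:K}
\end{align}
where $a_{ij}=a_{ji}\ge0$ and the graph of $A$ is connected. We identify it with its vector field on $\bbT^N$ modulo the common rotation.

\begin{definition}
A partition $\Pi=\{\calC_1,\ldots,\calC_r\}$ with $r\ge2$ is \emph{admissible} if the following hold.
\begin{enumerate}
\item Each cluster has at least two nodes and induces a connected subgraph.
\item The vector $\omega$ is constant on each cluster.
\item For $p\ne q$, the sum $\sum_{l\in\calC_q}a_{il}$ is the same for all $i\in\calC_p$.
\end{enumerate}
\end{definition}

These are the assumptions of \cite{KatoIshii}. Under them the manifold $\calS_\Pi$ of states that are constant on each cluster is invariant. A solution \emph{synchronizes on} $\Pi$ if $\dist(\theta(t),\calS_\Pi)\to0$. It \emph{phase locks} if all phase differences converge. As the input of an algorithm, an algebraic number is given by its minimal polynomial and an isolating interval.

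We use the following standard \emph{backward criterion}. A compact invariant set $S$ is asymptotically stable if and only if some neighborhood of $S$ contains no backward orbit other than those in $S$. Indeed, if $S$ is unstable, a limit of first exit points from a small neighborhood has such an orbit. If $S$ is stable but not attracting, an $\omega$-limit set contains one. The converse is immediate.

\subsection{Invariant Manifolds}

We need the persistence theorem for normally hyperbolic manifolds in the following form; see \cite{Fenichel}, \cite[Thm.~4.1]{HPS}, and, for the asymptotic phase, \cite{Eldering}.

\begin{proposition}\label{prop:nhim}
Let $\calX$ be a closed connected manifold of zeros of a smooth field $Y^0$. Assume that at each of its points $DY^0$ has only $\dim\calX$ eigenvalues on the imaginary axis. For a small tubular neighborhood $\calN$ and all $Y$ close to $Y^0$, the following hold.
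\begin{enumerate}
\item The largest invariant set in $\calN$ is a normally hyperbolic $C^3$ manifold $\calX_Y$. It depends continuously on $Y$ in the $C^3$ topology, and $\calX_{Y^0}=\calX$.
\item A forward or backward orbit that stays in $\calN$ approaches an orbit in $\calX_Y$, at an exponential rate independent of $Y$.
\item If $\calX$ has an unstable direction, the forward orbits that stay in $\calN$ fill a null set.
\item If it has none, every backward orbit that stays in $\calN$ lies in $\calX_Y$. The asymptotic phase is then a $C^1$ submersion on the open basin of $\calX_Y$, and it depends continuously on $Y$, uniformly on compact sets.
\end{enumerate}
\end{proposition}

\begin{definition}
A field $Y$ \emph{contains} a field $X$ if an embedding $\iota$ carries solutions of $X$ to solutions of $Y$ and, at each equilibrium in its image, the eigenvalues of $DY$ other than those of $DX$ are nonzero. It \emph{reduces to} $X$ if, in addition, there is an almost everywhere defined map $\varpi$ with two properties. Preimages of null sets are null, and the solution of $Y$ from $\theta$ is asymptotic to the image under $\iota$ of the solution of $X$ from $\varpi(\theta)$.
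\end{definition}

Both relations are transitive.

\begin{remark}
There are three difficulties. First, \eqref{eq:K} is locally a gradient system, so the computing flow has to be one too. Second, a reduction reproduces a given flow only approximately, while a computation needs unbounded precision. Third, stability of $\calS_\Pi$ depends on every orbit in $\calS_\Pi$, including the unstable ones on which the network does not perform the intended computation.
\end{remark}

\section{Realization of Gradient Flows}\label{sec:real}

Let $p$ range over a compact rational box $\Delta$. A \emph{gradient family} $X_p$ is a system
\begin{align}
m_i\dot x_i=P_i+\partial_iU_p(x),\quad x\in\bbT^d, \label{eq:grad}
\end{align}
with rational masses $m_i>0$ and a smooth potential $U_p$ that is affine in $p$. For $i\le k$ we require that $P_i=0$ and that $U_p$ is even in $x_i$. Thus $X_p$ is equivariant under the group $\Gamma=\{\pm1\}^k$ generated by the sign changes $\sigma_1,\ldots,\sigma_k$. A family of networks $(A(p),\omega)$ is \emph{rational} if $\omega\in\bbQ^N$ and $A(p)$ is affine in $p$ with rational coefficients.

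\subsection{Two Approximation Lemmas}

We call a smooth equivariant family $Y_p^0$ on a torus a \emph{layer field} if it has the following objects, all independent of $p$.
\begin{enumerate}
\item Its zero set is a finite disjoint union of manifolds as in Proposition~\ref{prop:nhim}, called \emph{branches}. Exactly one branch $\calX$, a torus, is attracting.
\item A smooth function $L$ is constant on each branch and has negative derivative along $Y_p^0$ elsewhere.
\item The limit map $\varpi^0$ from the basin of $\calX$ to $\calX$ is smooth and preserves measure.
\end{enumerate}

\begin{lemma}\label{lem:stiff}
Let $Y_p^0$ be a layer field, let $Y_p^1$ be a smooth equivariant family, and put $X_p=D\varpi^0\,Y_p^1|_{\calX}$. Let $\eta>0$, and let $\calU\subset\calX$ be open with $|\calU|>c$. For all large $K$ there are $\eta'>0$ and an open set $\calU'$ with $|\calU'|>c$ such that the following holds.

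Every equivariant $Y$ within $\eta'$ of $KY_p^0+Y_p^1$ reduces to an equivariant field within $\eta$ of $X_p$, which depends continuously on $Y$. The embedding is equivariant, $\varpi^0\circ\iota$ is the identity, and $\varpi(\calU')\subset\calU$. Every backward orbit outside the image of $\iota$ eventually stays in a prescribed neighborhood of the other branches.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:stiff}.
\end{IEEEproof}

The lemma applies to a whole neighborhood of fields, so it can be iterated. The next lemma is analogous to universal approximation by one hidden layer of neurons. Put $H(\phi)=1+\delta\sum_{j=1}^d\e^{\ii\phi_j}$.

\begin{lemma}\label{lem:fourier}
Let $f$ be $|H|$ or $\real H/|H|$. Let $U_p$ be smooth on $\bbT^d$, affine in $p$, and invariant under a group of coordinate permutations, and let $\eta,c_*>0$. For all small $\delta>0$ there are a finite invariant grid of points $g\in\bbT^d$, invariant coefficients $c_g(p)\ge c_*$ affine in $p$, and a constant $c_0$ such that
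\begin{align*}
\Big\|\sum_g c_g(p)f(\cdot-g)-c_0-U_p\Big\|_{C^4}<\eta,\quad p\in\Delta.
\end{align*}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:fourier}.
\end{IEEEproof}

\subsection{Almost Global Realization}

\begin{proposition}\label{prop:global}
Let $X_p$ be a gradient family, let $\eta>0$, and let $\calU\subset\bbT^d$ be open with $|\calU|>c$. There is a rational family of networks, with admissible partitions $\Pi_1,\ldots,\Pi_k$, that reduces to equivariant fields $\tilde X_p$ within $\eta$ of $X_p$ and continuous in $p$. Moreover, $|\varpi^{-1}(\calU)|>c$ and $\iota^{-1}(\calS_{\Pi_i})=\{\sin x_i=0\}$.
\end{proposition}

\begin{IEEEproof}
We apply Lemma~\ref{lem:stiff} repeatedly, each time with a new large integer $K$.

\emph{Step 1: Sign changes become permutations.}
For $i\le k$, replace $x_i$ by two coordinates $\phi_i^\pm$ of mass $m_i/2$, which $\sigma_i$ exchanges. Use the potential
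\begin{align*}
K\sum_{i\le k}\cos w_i+2^{-k}\sum_{s\in\{\pm\}^k}U_p(\phi_1^{s_1},\ldots,\phi_k^{s_k},x_{k+1},\ldots),
\end{align*}
where $w_i=\phi_i^++\phi_i^-$. The first sum gives a layer field with branches $w\in\{0,\pi\}^k$ and $L=-\sum\cos w_i$. Its limit map is $x_i=\phi_i^+-w_i/2$ for $|w_i|<\pi$. On $w=0$ the second term equals $U_p$, so the limiting field is \eqref{eq:grad}. From now on, $\phi$ and $U_p$ denote all the coordinates and the whole potential of this enlarged system.

\emph{Step 2: The potential becomes pairwise.}
Introduce a reference node $\theta_0$ with mass $m_0$ and $P_0=0$, and write $\phi_j=\theta_j-\theta_0$. Apply Lemma~\ref{lem:fourier} with $f=|H|$, taking $\delta$ so small that $H\ne0$. For each $g$ add a node $\theta_g$ of mass $1/K$ with $P_g=0$, and replace $U_p$ by
\begin{align*}
\sum_g c_g(p)\Big[\cos(\theta_0-\theta_g)+\delta\sum_{j\ge1}\cos(\theta_j-g_j-\theta_g)\Big].
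\end{align*}
With $\alpha_g=\theta_g-\theta_0-\arg H(\phi-g)$, the layer field is $\dot\alpha_g=-c_g|H(\phi-g)|\sin\alpha_g$. Here $L=-\sum\cos\alpha_g$, and $\varpi^0$ is the projection to $\phi$. On $\alpha=0$, the coupling force on $\theta_j$ is $\partial_j\sum_gc_g|H(\phi-g)|$, and the force on $\theta_0$ is minus the sum of these. For large $m_0$ the limiting field is therefore as close as we like to that of Step~1.

\emph{Step 3: Phase shifts are removed.}
Every complex number is a nonnegative combination of $1$ and $\e^{\pm2\pi\ii/3}$. Hence each shifted edge is a sum of parallel edges with positive weights and, after orientation, shifts $0$ or $2\pi/3$.

Split every node $i$ into nodes $(i,0)$ and $(i,1)$ of mass $m_i/2$. Give them the constant forces $P_i/2\mp K\sin(\pi/3)$ and join them by an edge of weight $K$. The layer equation for $w_i=\theta_{i1}-\theta_{i0}$ is
\begin{align*}
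\dot w_i=(4/m_i)\big(\sin(\pi/3)-\sin w_i\big).
\end{align*}
It has the sink $\pi/3$ and the source $2\pi/3$. We take for $L$ a sum of Lyapunov functions of these circle flows. The limit map is $\theta_i=\theta_{i0}+w_i/2$ for $w_i\in(-4\pi/3,2\pi/3)$.

Replace each term $\cos(\theta_j-\theta_i+\gamma)$ with $\gamma>0$ by $\cos(\theta_{j1}-\theta_{i0}+\gamma-\pi/3)$, and attach unshifted edges to $(i,0)$ and $(j,0)$. The limiting field is the previous one. After two such splittings we have a \emph{weighted network}
\begin{align}
m_i\dot\theta_i=P_i+\sum_ja_{ij}\sin(\theta_j-\theta_i),\quad a_{ij}=a_{ji}\ge0. \label{eq:weighted}
\end{align}
The group $\Gamma$ acts on it by automorphisms with a common fixed node.

\emph{Step 4: Masses become clusters.}
Multiply \eqref{eq:weighted} by a constant so that all masses are integers at least two. Replace node $i$ by $m_i$ oscillators of frequency $P_i/m_i$, joined in a path with weights $K$. Join every copy of $i$ to every copy of $j$ with weight $a_{ij}/(m_im_j)$.

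The paths give a gradient layer field. On its branches each path difference is $0$ or $\pi$, and only the branch $\calS_0$ where all vanish is attracting. The limit map commutes with the rotation of each path, so it preserves measure. The limiting field is \eqref{eq:weighted}.

Finally, add a small constant to all off-diagonal weights and round all coefficients to rationals, keeping equal coefficients equal. Then $\calS_0$ remains invariant, so it is the invariant manifold of this last step. Let $\Pi_i$ merge the paths of $j$ and $\sigma_i(j)$ for every $j$. This partition is admissible. A point of $\calS_0$ lies in $\calS_{\Pi_i}$ exactly when $\sigma_i$ fixes it. Since $\iota$ is an equivariant embedding, the last assertion follows.
\end{IEEEproof}

\subsection{Realization of a Transverse Growth Rate}

The next result lets us prescribe how the inter-cluster motion acts on the least stable intra-cluster mode.

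\begin{proposition}\label{prop:local}
Let $X_p$ be a gradient family, let $\ell_p$ be a smooth $\Gamma$-invariant function affine in $p$, and let $\eta>0$. There is a rational family of networks, with an admissible partition $\Pi$, that contains fields $\tilde Z_p$ on $\bbT^d\times[-1,1]$ within $\eta$ of
\begin{align}
\dot x=X_p(x),\quad \dot y=\ell_p(x)y-y^3. \label{eq:skew}
\end{align}
These fields are continuous in $p$ and equivariant under $\Gamma$ and $y\mapsto-y$. We have $\iota^{-1}(\calS_\Pi)=\{y=0\}$, and $\partial\iota/\partial y$ is not tangent to $\calS_\Pi$. If $\{y=0\}$ is asymptotically stable for $\tilde Z_p$, then so is $\calS_\Pi$ for the network.
\end{proposition}

\begin{IEEEproof}
\emph{Step 1: The base network.}
Multiply the $y$-equation by an even cutoff $\rho(y)$ that equals $1$ on $[-1,1]$ and $0$ for $|y|\ge2$, and let $y\in\bbR/6\bbZ$. Carry out Steps 1--3 of the preceding proof with $y$ as an additional coordinate on which the layer fields do not act. At each step, extend $\ell_p$ from the attracting branch to a smooth invariant function, affine in $p$, that equals $-2$ near the other branches.

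A backward orbit with small nonzero $y$ cannot stay near those branches, because $\dot y/y\le-1$ there. By Lemma~\ref{lem:stiff} and the backward criterion, each step preserves asymptotic stability of $\{y=0\}$. It therefore suffices to treat the case in which $X_p$ is a weighted network. We denote its nodes by $0,\ldots,d$, with $0$ fixed by $\Gamma$, and put $\phi_j=\theta_j-\theta_0$.

\emph{Step 2: Sensors.}
We attach oscillators, for now by one-way edges, that obey
\begin{align}
\dot\psi=K\big[P+\imag(F\e^{-\ii\psi})\big]. \label{eq:sensor}
\end{align}
Here $F$ is a nonnegative combination of the phasors of earlier nodes, and $|F|>|P|$. For frozen $F$ there are two hyperbolic rest points, of which we call one \emph{correct}. It need not be the stable one. If $P=0$, the correct point is $\arg F$. For $j=0,\ldots,d$ we use the following sensors.
\begin{center}
\begin{tabular}{cccc}
node & $F$ & $P$ & correct point\\ \hline
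$\psi_j^\pm$ & $\e^{\ii\theta_j}$ & $\pm\sqrt3/2$ & $\theta_j\pm2\pi/3$\\
$o_j$ & $10\e^{\ii\theta_0}+S_j$ & $0$ & $\arg F$\\
$\psi_j'$ & $10\e^{\ii\psi_0^+}+S_j$ & $0$ & $\arg F$\\
$o_j'$ & $\e^{\ii\psi_j'}$ & $-\sqrt3/2$ & $\psi_j'-2\pi/3$
\end{tabular}
\end{center}
Here $S_j=\e^{\ii\theta_j}+\e^{\ii\psi_j^+}+\e^{\ii\psi_j^-}$. At rest, $S_j=0$ exactly when both $\psi_j^\pm$ are correct.

We claim that, at rest, $o_j=o_j'=\theta_0$ for all $j$ exactly when all these sensors are correct. Adding $S_j$ turns a vector of length $10$ by less than $\pi/3$, and all other offsets are multiples of $\pi/3$. So the equalities force $S_j$ to be a real multiple of both $\e^{\ii\theta_0}$ and $\e^{\ii\psi_0^+}$, whence $S_j=0$ for all $j$. Then $\psi_j'-\theta_0\in\{2\pi/3,5\pi/3\}$ and $o_j'-\psi_j'\in\{-\pi/3,-2\pi/3\}$, and only the correct pair sums to zero. The converse is clear.

Next apply Lemma~\ref{lem:fourier} to $\ell_p$, with $f=\real H/|H|$ and $c_*=\max|\ell_p|+3$. For each $g$ add a sensor $\psi_g$ with $P=0$ whose input equals $\e^{\ii\theta_0}H(\phi-g)$ when the $\psi_j^\pm$ are correct. This uses only nonnegative weights on $\theta_j$ and $\psi_j^\pm$. For small $\delta$ the input stays within $1/2$ of $\e^{\ii\theta_0}$ in every state. Put
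\begin{align*}
E=\e^{-\ii\theta_0}\Big[M_0\sum_j(\e^{\ii o_j}+\e^{\ii o_j'})+\sum_gc_g\e^{\ii\psi_g}\Big].
\end{align*}

When all sensors are correct, $\real E-C_0$ is as close as we like to $\ell_p$ in $C^4$, where $C_0=2(d+1)M_0+c_0$. At every other choice of rest points,
\begin{align}
\real E-C_0\le-2. \label{eq:penalty}
\end{align}
Indeed, if only some $\psi_g$ are incorrect, each of them lowers $\real E$ by at least $c_*$. Otherwise, by the claim and compactness, the first sum loses at least a fixed multiple of $M_0$, and we take $M_0$ large.

\emph{Step 3: The critical cluster.}
Attach a path of four oscillators,
\begin{align*}
\dot\vartheta_i=\imag\big((K+E)\e^{\ii(\theta_0-\vartheta_i)}\big)+\frac{K+C_0}{\lambda_2}\sum_{j\sim i}\sin(\vartheta_j-\vartheta_i),
\end{align*}
where $\lambda_2=2-\sqrt2$ is the second eigenvalue of the path Laplacian $L_4$. Let $\calS$ be the set where these four phases agree. Near $\calS$, let $s$ be the Euclidean norm of their deviations from their mean. The common forcing has Lipschitz constant $|K+E|$, so
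\begin{align}
\dot s\le\big[\real E-C_0+O(1/K)+O(Ks^2)\big]s. \label{eq:spread}
\end{align}

Substitute $\vartheta_i=\theta_0+\pi+K^{-1/2}\xi_i$. For bounded $\xi$ we obtain, in $C^3$,
\begin{align*}
\dot\xi_i={}&K(\xi-\lambda_2^{-1}L_4\xi)_i-K^{1/2}(\imag E+\dot\theta_0)\\
&+\xi_i\real E-C_0\lambda_2^{-1}(L_4\xi)_i-\xi_i^3/6\\
&+(6\lambda_2)^{-1}\sum_{j\sim i}(\xi_i-\xi_j)^3+O(K^{-1/2}).
\end{align*}
The kernel of $I-\lambda_2^{-1}L_4$ is spanned by the unit vector $\mathbf v$ with $\mathbf v_i=2^{-1/2}\cos((2i-1)\pi/8)$. Its entries sum to zero, so the terms of order $K$ and $K^{1/2}$ drop out of $\mathbf v\cdot\dot\xi$. Also $\sum\mathbf v_i^4=3/8$, and the sum of $(\mathbf v_i-\mathbf v_j)^4$ over the three edges is $3\lambda_2^2/8$. The cubic coefficient along $\mathbf v$ is thus $-(1-\lambda_2)/16<0$. We put $y=\frac14\sqrt{1-\lambda_2}\,\mathbf v\cdot\xi$, which normalizes it to $-1$.

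To make $y$ periodic, replace the whole field $Y$ by $\rho Y+(1-\rho)Y|_{y=0}$. After division by $K$, it converges to a field whose zeros include the torus on which all sensors are correct and $\xi\parallel\mathbf v$. The sensor equations are triangular, so Proposition~\ref{prop:nhim} applies. It gives an invariant graph over $(\phi,y)$, and the field on this graph tends to the cut-off version of \eqref{eq:skew}. By uniqueness the graph is invariant under $\Gamma$ and under reversal of the path, which changes the sign of $y$. Applying the proposition inside $\calS$ shows that the graph meets $\calS$ exactly in $\{y=0\}$.

\emph{Step 4: Transfer of stability.}
Assume that $\{y=0\}$ is asymptotically stable in the graph. Consider a backward orbit along which $s>0$ stays sufficiently small. Equation \eqref{eq:sensor} is a fast circle flow with one sink and one source. Taking the sensors in order, we see that in backward time each eventually stays within $o(1)$ of one of its rest points, as $K\to\infty$. Likewise, the mean of $\vartheta_i-\theta_0$ eventually stays within $O(1/K)$ of $0$ or $\pi$.

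If a sensor is incorrect, \eqref{eq:penalty} and \eqref{eq:spread} give $\dot s\le-s$. The same holds if the mean is near $0$, where the forcing is contracting. In both cases $s$ would grow in backward time. In the remaining case, the orbit approaches an orbit in the graph at a rate proportional to $K$. That orbit has small $y$, and hence $y=0$ by the backward criterion. So $s$ decays in backward time at a rate proportional to $K$, which contradicts \eqref{eq:spread}. Thus $\calS$ is asymptotically stable.

\emph{Step 5: Undirected edges.}
Fix $K$. Steps 3 and 4 tolerate small equivariant perturbations that keep a common input for the four $\vartheta_i$. Give these four nodes mass one. Give the sensors $\Gamma$-invariant integer masses, and rescale the base equations, so that $m_j/m_i$ is tiny whenever $i$ drives $j$. Replace each one-way edge $i\to j$ of weight $a$ by an undirected edge of weight $m_ja$. Its action on $j$ is unchanged, and its action on $i$ has the tiny size $am_j/m_i$. Round the coefficients to rationals, keeping equal coefficients equal.

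Finally, replace each node other than the $\vartheta_i$ by a cluster, as in Step~4 of the preceding proof, but with a complete internal graph of large weight. The set where these clusters are synchronized carries exactly the weighted network. Near it their internal differences decay exponentially, so it contains all backward orbits that stay near it. These clusters and the four-node path form the required partition.
\end{IEEEproof}

\section{A Gradient Flow That Computes}\label{sec:machine}

Fix a recursively enumerable set $\calH$ of nonnegative integers. An input $n$ enters through the parameter $\nu=2^{-n}\in[0,1]$.

\subsection{A Program That Tolerates Bounded Errors}

\begin{lemma}\label{lem:program}
There are $l\times l$ matrices $W,W'$, whose entries are rational affine functions of $\nu$, and an integer $j_0$ with the following property. For each $C>0$, all sufficiently large $b$, and all $n$, every sequence satisfying
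\begin{align}
\|q^{j+1}-Wq^j-W'q^j_+-b_j\mathbf e_1\|_\infty\le C \label{eq:rnn}
\end{align}
with $b_j\in[b/2,2b]$ behaves as follows.
\begin{enumerate}
\item If $n\in\calH$, then $q_2^j\to\infty$, whatever $q^0$ is.
\item If $n\notin\calH$ and $\|q^0\|_\infty\le C$, then $q_1^j\to\infty$, and $q_1^j\ge b/4$ and $q_2^j\le0$ for $j\ge j_0$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:program}.
\end{IEEEproof}

\subsection{Construction of the Flow}

We call a coordinate $x_i$ with $i\le k$ a \emph{register}. Its \emph{level} $u\in[-\infty,\infty]$ is defined by $\tanh u=\cos x_i$. In Proposition~\ref{prop:global}, a high level means that the state is exponentially close to $\calS_{\Pi_i}$.

For an equivariant field, $\dot x_i$ vanishes where $\sin x_i=0$. We can therefore write $\dot x_i=-\lambda\sin x_i$, that is, $\dot u=\lambda$. The \emph{rate} $\lambda$ is a $C^2$ function, whose $C^2$ norm is controlled by the $C^3$ norm of the field. Finite levels stay finite, and infinite levels do not change. For \eqref{eq:grad} with $m_i=1$, we have $\lambda=\partial U/\partial(\tanh u)$.

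Our registers have mass one and are named by their levels. There are two \emph{banks} $u_0,\ldots,u_l$ and $v_0,\ldots,v_l$, a \emph{brake} $z$, and a \emph{witness} $w$. There is also a \emph{clock} angle $\chi$, whose mass and constant force both equal $\mu$. The clock waits while one bank drains and the other fills, and then the banks exchange roles.

Fix $\epsilon\in(0,1)$ and choose smooth functions as follows.
\begin{itemize}
\item $h$ is nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.
\item $\varphi$ is odd and nonincreasing, with $\varphi'(0)<0$ and $\varphi=-1$ on $[1,\infty)$. For a large $T$, let $\varphi_T(z)$ equal $\varphi(z)$ for $z\le T/2$ and $-\varphi(z-T)$ otherwise. Let $\hat\varphi$ and $\hat\varphi_T$ be primitives with respect to $\tanh$ of the argument.
\item $\kappa\colon\bbT^1\to[0,1]$ equals $1$ on $[0,2]$ and $0$ on $[\pi,\pi+2]$.
\item $G\ge0$ is $\pi$-periodic and supported in $(0,1)+\pi\bbZ$. In $(0,1)$, the equation $G'=1$ has exactly two roots, both simple, and $G'(\chi_*)=2$ at some $\chi_*$.
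\item $\beta\ge0$ is $\pi$-periodic and supported in $(1,2)+\pi\bbZ$, with $\int_1^2\beta=1$.
\end{itemize}
We take the support of $\beta$ so short, and $R_0>2$ so large, that $|\calU|>1-\epsilon$, where
\begin{align*}
\calU=\{\text{all levels lie in }(-R_0,R_0),\ \chi\notin\operatorname{supp}\beta\}.
\end{align*}

For $\mathbf h\in[0,1]^{l+1}$, put $r_0=R_1$ and
\begin{align*}
r_i(\mathbf h)=R_1+\sum_{j=1}^l\big[W_{ij}(\mathbf h_j-\mathbf h_0)+W'_{ij}\mathbf h_j(1-\mathbf h_0)\big].
\end{align*}
Choose integers $R_1$ and $R$ such that $1\le r_i\le R$ for all $\nu$. Define
\begin{align*}
\Phi(u,v)={}&\sum_j[\hat\varphi(u_j)-K_0h(u_j)]+\sum_ir_i(h(u))\tanh v_i\\
&+b\beta(\chi)\tanh v_1,\\
B_1={}&1-(1-h(z-T-1))\textstyle\prod_j(1-h(u_j)),\\
B_2={}&1-\textstyle\prod_j(1-h(v_j)),\\
U_1={}&\Phi(u,v)-\mu G(\chi)B_1+\hat\varphi(w)\\
&+2h(u_2)(1-h(u_0))\tanh z,\\
U_2={}&\Phi(v,u)-\mu G(\chi)B_2+2R\tanh w.
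\end{align*}
Let $X_\nu$ be the gradient family with potential
\begin{align*}
U=\kappa(\chi)U_1+(1-\kappa(\chi))U_2+\hat\varphi_T(z).
\end{align*}
We fix $K_0$ so large that $U_1$ is nonincreasing in each $h(u_j)$, and $U_2$ in each $h(v_j)$, when these are regarded as independent variables. This choice does not depend on $b$, $T$, or $\mu$, which are chosen large in this order.

For $\chi\in[0,2]$ we then have
\begin{align}
&\dot u_j\le\varphi(u_j),\ \text{with equality unless }1<u_j<2, \label{eq:drain}\\
&\dot v_i=r_i(h(u))+b\beta(\chi)\delta_{i1},\qquad\dot w=\varphi(w). \label{eq:fill}
\end{align}
For $\chi\in[\pi,\pi+2]$ the banks are exchanged and $\dot w=2R$. For all $\chi$,
\begin{align}
\dot z\le\varphi_T(z)+2\kappa(\chi)h(u_2)(1-h(u_0)), \label{eq:brake}
\end{align}
with equality unless $T+2<z<T+3$ and $\chi\in(0,1)$. The clock obeys $\dot\chi=1-G'B_1$ on $[0,1]$ and $\dot\chi=1-G'B_2$ on $[\pi,\pi+1]$. We take the integer $\mu$ so large that $|\dot\chi-1|\le1/4$ elsewhere.

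\subsection{Perturbed Trajectories}

Let $\calR$ be the compact set where all levels are at least $-R_0$ and $z\le T+1$. Lift $\chi$ to $\bbR$. A \emph{round} is a maximal time interval on which $\chi\in[j\pi,(j+1)\pi)$. It is even or odd with $j$, and \emph{complete} if $\chi$ traverses the whole interval.

We consider paths on which no level is $-\infty$ and which satisfy one or both of the following conditions.
\begin{enumerate}
\item[(E1)] The rates and $\dot\chi$ differ from those of $X_\nu$ by at most $1/4$.
\item[(E2)] Take any bank register and any subinterval of a round that is spent in $\calR$. The absolute rate error, integrated over the times when the level is at least $2$, is at most $1$.
\end{enumerate}
In this subsection, $O(1)$ denotes quantities bounded independently of $\nu$, $b$, $T$, $\mu$, and the path.

\begin{lemma}\label{lem:coarse}
Under (E1), the following hold with a constant $C_1$ independent of $\nu$, $T$, and $\mu$.
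\begin{enumerate}
\item Each level reaches $[-R_0,\infty]$ and never leaves it.
\item Either $\chi\to\infty$, or $\chi$ eventually stays in one interval $[j\pi,j\pi+1]$. If $z$ ever reaches $[T+1,\infty]$, the second case occurs, and eventually $z\ge T+2$.
\item The durations $\tau,\tau'$ of two consecutive complete rounds in $\calR$ satisfy $\tau\le C_1\tau'$.
\item If the path starts in $\calU$, then, as long as it stays in $\calR$, its $j$th round lasts at most $C_1^j$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
At levels at most $-1$, all rates are at least $3/4$. This gives 1). Outside the intervals $(j\pi,j\pi+1)$ we have $\dot\chi\in[1/2,3/2]$, which gives the alternative in 2).

By \eqref{eq:brake}, $\dot z\ge3/4$ for $z\ge T+1$, except when $T+2<z<T+3$ and $\chi\in(0,1)$. A passage of the clock through $[1,2\pi]$ takes more than three time units, and so it lifts such a $z$ above $T+3$ for good. Then $B_1=1$, and the clock cannot pass $\chi_*$ again. This proves 2).

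Consider an even round in $\calR$; odd rounds are alike. While $\chi\in[0,2]$, each $u_j$ falls at a speed in $[3/4,5/4]$ down to level $2$. It then falls at speed at least $3/4$ down to level $1$, and does not rise above $1$ again. The clock cannot pass $\chi_*$ while some $u_j\ge2$, and it has speed at least $1/2$ once all $u_j\le1$. Meanwhile each $v_i$ rises at a rate in $[3/4,R+1/4]$, apart from the extra gain $\int b\beta\,\diff t\in[b/2,2b]$ of $v_1$. The passage through $[2,\pi]$ takes less than three time units and changes the bank levels by $O(1)$. These bounds give 3) and 4).
\end{IEEEproof}

The proof also shows that the drained bank is $O(1)$ at the end of a complete round in $\calR$. The same holds at the end of the first round of a path from $\calU$.

\begin{lemma}\label{lem:fine}
Assume (E1) and (E2), with $\nu=2^{-n}$.
\begin{enumerate}
\item If $n\in\calH$, then $\chi$ is bounded. If moreover all levels are finite, then $v_0\to\infty$ and $w$ is bounded.
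\item If $n\notin\calH$ and the path starts in $\calU$, then it stays in $\calR$, $\chi\to\infty$, $w\to\infty$, and $v_0=O(1)$ at arbitrarily late times. To stay in $\calR$ up to a given time, the path needs (E1) and (E2) only up to that time.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Consider a complete even round in $\calR$ that starts at $t=0$ with levels $\bar u_j$ and with $v=O(1)$. By \eqref{eq:drain} and (E2), $u_j(t)=\bar u_j-t+O(1)$ as long as $u_j\ge2$. Hence $h(u_j(t))$ is the indicator of $\{t<\bar u_j\}$, except for a total time $O(1)$. The round lasts $\max_j\bar u_j+O(1)$, and
\begin{align*}
\textstyle\int(h(u_j)-h(u_0))\,\diff t&=\bar u_j-\bar u_0+O(1),\\
\textstyle\int h(u_j)(1-h(u_0))\,\diff t&=(\bar u_j-\bar u_0)_++O(1).
\end{align*}
Each $v_i$ spends only time $O(1)$ below level $2$, so its integrated rate error is $O(1)$.

Let $q$ be the vector $(u_i-u_0)_{i\ge1}$ at the start of an even round, and $(v_i-v_0)_{i\ge1}$ at the start of an odd one. Integrating \eqref{eq:fill} shows that successive vectors $q$ satisfy \eqref{eq:rnn} with $C=O(1)$. We choose $b$ large enough for Lemma~\ref{lem:program}.

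1) Suppose that $\chi\to\infty$. Then $z<T+1$ at all times, and all bank levels are finite. So \eqref{eq:rnn} holds from some round on, and $q_2\to\infty$. In an even round there is an interval of length $q_2-O(1)$ on which $h(u_2)(1-h(u_0))=1$, and hence $\dot z\ge3/4$. Thus $z$ reaches $T+1$, a contradiction.

If the levels are finite, the clock cannot remain in an odd round, because $B_2$ eventually vanishes there. So it remains in $[0,1]$ modulo $2\pi$, and \eqref{eq:fill} gives the rest.

2) The first round ends with $q=O(1)$ or with $q=b_0\mathbf e_1+O(1)$, where $b_0\in[b/2,2b]$. In the second case we prepend $q^0=0$. A finite sequence satisfying \eqref{eq:rnn} extends to an infinite one, so Lemma~\ref{lem:program} applies as long as the path stays in $\calR$.

The first $j_0+1$ rounds have total duration bounded independently of $T$, and $\dot z\le4$. Every later round has $q_2\le0$, so the last term of \eqref{eq:brake} has integral $O(1)$ over it. If complete, it lasts at least $b/4-O(1)$. The other terms contribute at most $-3/4$ to $\dot z$ while $1\le z\le T-1$. For large $b$, the brake therefore decreases over each such round spent in this range. It follows that $z$ has an upper bound independent of $T$, and we take $T-1$ above this bound.

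The path thus stays in $\calR$, and $\chi\to\infty$ by Lemma~\ref{lem:coarse}. Also $v_0=O(1)$ after every odd round. The durations tend to infinity with $q_1$. An odd round of duration $\tau$ raises $w$ by at least $(2R-1/4)\tau-O(1)$. The next round lasts at most $R\tau+2b+O(1)$, and it lowers $w$ by at most $5/4$ of its duration plus $O(1)$. Since $R\ge1$, we get $w\to\infty$.
\end{IEEEproof}

\subsection{Tuned Vector Fields}

The rounds grow without bound, so a small perturbation of $X_\nu$ need not satisfy (E2). We now show that finitely many equalities restore it.

Consider an equilibrium of $X_\nu$ in $\calR$ with $\chi\in[0,\pi)$. By \eqref{eq:drain}--\eqref{eq:brake}, all $v_i=\infty$, each $u_j$ and $w$ is $0$ or $\infty$, and $z\in\{0,T\}$. Moreover $B_1=1$ and $G'(\chi)=1$. Near such a point all the functions $h$ are constant, and the field splits into scalar equations with nonzero derivatives. The other half of the circle is similar. Hence the equilibria in $\calR$ are finite in number, independent of $\nu$, and hyperbolic with diagonal Jacobians. Near each of them, a register of infinite level has a constant rate, which is a rational affine function of $\nu$.

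For the stability problem we add one variable. Choose $Q$ with $\e^{2-4Q/3}C_1<1$, and put
\begin{align*}
\ell=-Q\beta(\chi)+h(z-T)+(1+Q\max\beta)\sum_ah(-a-R_0),
\end{align*}
where $a$ runs over all levels. In $\calR$ we have $\ell=-Q\beta$, which vanishes near the equilibria. Let $Z_\nu$ be the field
\begin{align*}
\dot x=X_\nu(x),\quad\dot y=\ell(x)y+y^3,\quad|y|\le1.
\end{align*}

Take an equivariant field close to $X_\nu$ or to $Z_\nu$, where in the second case equivariance includes $y\mapsto-y$. Each equilibrium $e\in\calR$ continues to an equilibrium $\tilde e$, with $y=0$ and with the same infinite levels.

\begin{definition}
The field is \emph{tuned} if, at every $\tilde e$, each register of infinite level has exactly the rate that it has for $X_\nu$ at $e$ and, when $y$ is present, $\partial\dot y/\partial y=0$.
\end{definition}

\begin{lemma}\label{lem:tuned}
There is $C_2$ such that the following holds for all small $\eta$ and all $\nu$. Solutions of a tuned field within $\eta$ of $Z_\nu$ satisfy (E1). On any subinterval $I$ of a round that is spent in $\calR$, both the integral in (E2) and $\int_I|\dot y/y-\ell-y^2|\,\diff t$ are at most
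\begin{align*}
C_2\eta\Big(1+\int_Iy^2\,\diff t\Big).
\end{align*}
The same holds for tuned fields near $X_\nu$, with $y$ omitted.
\end{lemma}

\begin{IEEEproof}
Let $Y$ be the field on $y=0$, and let $D(x)$ be the distance to the set of the $\tilde e$. By evenness in $y$, $\dot x=Y(x)+O(\eta y^2)$.

The error in $\dot y/y$ at $y=0$ has Lipschitz constant $O(\eta)$ and vanishes at every $\tilde e$. The rate error of a bank register has the same Lipschitz bound. It vanishes at those $\tilde e$ where the level is infinite, and the other $\tilde e$ are a fixed distance from the region where the level is at least $2$. So both integrands are $O(\eta(D+y^2))$, and it suffices to bound $\int_ID\,\diff t$.

Let $\lambda_{e,i}$ be the diagonal entries of $DX_\nu(e)$, and let $\rho_e$ be cutoffs with small disjoint supports, equal to $1$ near $e$. Put
\begin{align*}
V=C_3(\mu\chi+U)+\sum_e\rho_e(x)\sum_i\sgn(\lambda_{e,i})|x_i-\tilde e_i|.
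\end{align*}
Near $e$, the last sum grows along $Y$ at a rate at least proportional to $D$. The derivative of $\mu\chi+U$ along $Y$ is $\langle X_\nu,Y\rangle$ in the mass metric. It is at least $-O(\eta)\|Y\|\ge-O(\eta D)$ everywhere, and it is bounded below by a positive constant in the rest of $\calR$.

Taking $C_3$ large and then $\eta$ small, we obtain $\dot V\ge cD-O(\eta y^2)$ almost everywhere, with $c>0$. The oscillation of $V$ over a round is bounded, so $\int_ID\,\diff t=O(1+\int_Iy^2\,\diff t)$. All constants are uniform in $\nu$ by compactness.
\end{IEEEproof}

\section{Undecidability of Cluster Synchronization}\label{sec:main}

\subsection{Tuning with Algebraic Weights}

\begin{lemma}\label{lem:alg}
For every small $\eta$, there are a rational family of networks and an algorithm that maps $n$ to an algebraic parameter $p_n$ with the following property. At $p_n$, the conclusions of Proposition~\ref{prop:global} hold, with $c=1-\epsilon$, for a tuned field within $\eta$ of $X_{2^{-n}}$. Likewise, there are a family and an algorithm for which the conclusions of Proposition~\ref{prop:local} hold for the time reversal of a tuned field within $\eta$ of $Z_{2^{-n}}$.
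\end{lemma}

\begin{IEEEproof}
Take one $e$ from each $\Gamma$-orbit of equilibria in $\calR$. Let $\bar\rho_e$ be an invariant cutoff that equals $1$ near this orbit and $0$ near the others. For each register $x_i$ of infinite level at $e$, add $\xi_{e,i}\bar\rho_e(x)(\cos x_i-1)$ to $U$. In the second case, also add $\xi_e\bar\rho_e$ to $\ell$. The equilibria do not move, and each quantity to be tuned changes by exactly its own parameter.

Let $\xi$ range over a rational cube about $0$, so small that the field changes by less than $\eta/2$, and put $p=(\nu,\xi)$. Apply Proposition~\ref{prop:global} to this family, or Proposition~\ref{prop:local} to its time reversal, with an accuracy much smaller than the cube. The vector of tuning errors is then $\xi+\mathcal E(\nu,\xi)$, where $\mathcal E$ is continuous and takes values in the cube. By Brouwer's theorem, this vector has a zero $\xi$ for every $\nu$. Let $\calT\subset\Delta$ be the set of all its zeros.

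We show that $\calT$ is semialgebraic over $\bbQ$. Each quantity to be tuned is, up to sign, the only possibly nonzero entry of a row of the Jacobian at $\tilde e$, and it lies on the diagonal. So it is, up to sign, an eigenvalue of the network at $\iota(\tilde e)$. In the first case this equilibrium is nondegenerate. In the second it is nondegenerate within $\calS_\Pi$, since only $\partial\iota/\partial y$ can lie in the kernel.

Consider the pairs $(p,\lambda)$ such that $\lambda$ is a real eigenvalue at some equilibrium that is nondegenerate in this sense. In the variables $\cos\theta_i$ and $\sin\theta_i$ all conditions are polynomial, so these pairs form a semialgebraic set over $\bbQ$. It has finitely many points above each $p$. A cylindrical decomposition \cite{Basu} splits $\Delta$ into finitely many connected cells, over each of which this set is a finite union of disjoint continuous graphs. Each quantity to be tuned is continuous in $p$, so it follows one graph on each cell. It is therefore semialgebraic over $\bbQ$, and so is $\calT$.

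Thus a single formula, independent of $n$, defines $\calT$. From it, the algorithms of real algebraic geometry \cite{Basu} compute an algebraic point in the nonempty fiber over $\nu=2^{-n}$.
\end{IEEEproof}

\subsection{Local Stability}

\begin{theorem}\label{thm:local}
Let $\calH$ be recursively enumerable. There are $N$, a partition $\Pi$, a vector $\omega\in\bbQ^N$, and an algorithm that maps $n$ to a network $(A_n,\omega)$ with algebraic weights, for which $\Pi$ is admissible, such that:
\begin{enumerate}
\item if $n\in\calH$, then $\calS_\Pi$ is asymptotically stable;
\item if $n\notin\calH$, then $\calS_\Pi$ is not Lyapunov stable.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Take $\epsilon=1/2$ in Section~\ref{sec:machine}. Put $C_4=\e^{8Q+2}$, and use the second family of Lemma~\ref{lem:alg} with $C_2\eta(2+C_1C_4)\le1$. Forward solutions of the tuned field are backward orbits of the network, so the computation runs into the past. Below, time is that of the tuned field.

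1) By Proposition~\ref{prop:local} and the backward criterion, it suffices to exclude a solution with $0<|y|\le1$ for all $t\ge0$. If a level is $-\infty$, then $\ell\ge1$ at all times. If $z$ reaches $[T+1,\infty]$, then eventually $\ell\ge1$ by Lemma~\ref{lem:coarse}. In both cases $|y|$ grows exponentially. So the solution eventually stays in $\calR$.

Let $s<t$ be late times in the same round or in consecutive rounds, and put $J(t)=\int_s^ty^2$. The integral of $\ell$ over $[s,t]$ is at least $-4Q$. Lemma~\ref{lem:tuned} then gives
\begin{align*}
\dot J(t)=y(t)^2\ge C_4^{-1}y(s)^2\e^{J(t)}.
\end{align*}
Integrating $\e^{-J}\dot J$ yields $y(s)^2(t-s)\le C_4$. In particular, no round lasts forever, and $\chi\to\infty$.

Now let a round have duration $\tau$ and the next one $\tau'$. On the former, $y^2\le C_4/\tau'$. By Lemma~\ref{lem:coarse}, the integral of $y^2$ over it is at most $C_1C_4$. Hence (E2) holds from some time on, and Lemma~\ref{lem:fine} shows that $\chi$ is bounded. This is a contradiction.

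2) Start in $\calU$ with a small $y(0)\ne0$. As long as $|y|\le1$ and $\int_0^ty^2\le1$, conditions (E1) and (E2) hold and the path stays in $\calR$. Each complete round contributes at most $-2Q/3$ to $\int\ell$, and the error in each round is at most $1$. So in the $j$th round,
\begin{align*}
y^2\le C_5\,y(0)^2\e^{(2-4Q/3)j}
\end{align*}
for a constant $C_5$. This round lasts at most $C_1^j$. By the choice of $Q$, both provisional bounds hold strictly for all time if $y(0)$ is small. Thus $\chi\to\infty$ and $y\to0$. The network has an orbit outside $\calS_\Pi$ that tends to $\calS_\Pi$ in backward time, which rules out Lyapunov stability.
\end{IEEEproof}

\begin{remark}
The networks of Theorem~\ref{thm:local} have equilibria in $\calS_\Pi$ with a zero transverse eigenvalue. So $\calS_\Pi$ is never exponentially stable for them, and the sufficient conditions of \cite{Menara,KatoIshii} do not hold. The theorem does not settle whether exponential stability is decidable.
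\end{remark}

\subsection{Almost Global Synchronization and Phase Locking}

\begin{theorem}\label{thm:global}
Let $\calH$ be recursively enumerable and let $\epsilon\in(0,1)$. There are $N$, partitions $\Pi$ and $\Pi'$, a vector $\omega\in\bbQ^N$, and an algorithm that maps $n$ to a network $(A_n,\omega)$ with algebraic weights, for which both partitions are admissible, such that:
\begin{enumerate}
\item if $n\in\calH$, then almost every solution phase locks and synchronizes on $\Pi$, and does not synchronize on $\Pi'$;
\item if $n\notin\calH$, then with probability greater than $1-\epsilon$ the solution synchronizes on $\Pi'$, and neither phase locks nor synchronizes on $\Pi$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Use the first family of Lemma~\ref{lem:alg} with $C_2\eta\le1$. Let $\Pi$ and $\Pi'$ be the partitions that belong to the registers $v_0$ and $w$. Almost every solution is asymptotic to $\iota(x(t))$, where $x(t)$ is a solution of the tuned field with finite levels. With probability greater than $1-\epsilon$ we have $x(0)\in\calU$. By Lemma~\ref{lem:tuned}, $x(t)$ satisfies (E1) and (E2).

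By Proposition~\ref{prop:global} and compactness, the solution synchronizes on $\Pi$ exactly when $|v_0|\to\infty$, and on $\Pi'$ exactly when $|w|\to\infty$. The assertions about the partitions now follow from Lemma~\ref{lem:fine}.

If $\chi\to\infty$, then $x(t)$ does not converge on the torus, so there is no phase locking. If $\chi$ is bounded, then the lift of $x(t)$ is bounded, because no register crosses $\sin x_i=0$. The lifted phase differences of the network are then bounded as well. In the frame that rotates with the mean frequency, \eqref{eq:K} is an analytic gradient system on $\bbR^N$. Its bounded solutions converge by {\L}ojasiewicz's theorem, as used in \cite{Ha}.
\end{IEEEproof}

\begin{corollary}\label{cor}
For each property below there is a size $N$, with a fixed admissible partition, at which the property is undecidable for networks with algebraic weights and rational frequencies:
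\begin{enumerate}
\item Lyapunov stability, or asymptotic stability, of $\calS_\Pi$;
\item cluster synchronization from almost every initial state;
\item cluster synchronization with positive probability;
\item phase locking from almost every initial state.
\end{enumerate}
At that size, the set of real parameters with the property is not definable in any o-minimal expansion of the real field. Moreover, no algorithm approximates the probability of cluster synchronization, or of phase locking, within a fixed error below $1/2$ for all networks with such data.
\end{corollary}

\begin{IEEEproof}
Take for $\calH$ the halting set. Theorems~\ref{thm:local} and \ref{thm:global} give the undecidability, with $\Pi'$ for 3). For small $\epsilon$ they also give the last assertion. Suppose that a property were definable. Then the set of $\nu$ for which some $(\nu,\xi)\in\calT$ has it would be a finite union of points and intervals. This would make $\calH$ finite or cofinite.
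\end{IEEEproof}

The real exponential field is o-minimal \cite{Wilkie}. Hence no finite system of inequalities in polynomials, eigenvalues, exponentials, and logarithms characterizes these properties, even with quantifiers over auxiliary real variables.

\section{Conclusions and Future Directions}

For undirected Kuramoto networks with algebraic weights, every computable sufficient condition for asymptotically stable or almost global cluster synchronization misses some network that has the property. The same is true for almost global phase locking. Exact criteria must therefore rely on additional structure, such as few clusters, weak coupling, or separated frequencies.

Three questions remain. The first is whether exponential stability, the notion used in \cite{KatoIshii}, is decidable. The second is whether the weights can be made rational, since our construction needs finitely many exact algebraic relations. The third is how few oscillators suffice, as we have not estimated $N$.

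\appendix

\subsection{Proof of Lemma~\ref{lem:stiff}}\label{app:stiff}

Apply Proposition~\ref{prop:nhim} to $Y/K$ in disjoint neighborhoods $\calN_j$ of the branches. The constants are uniform in $p$ by compactness.

We first show that every orbit eventually stays in one $\calN_j$. Take smaller neighborhoods $\calN_j'$. If $Y/K$ is close enough to $Y_p^0$, then $L$ decreases at a definite rate outside their union. A passage from $\calN_j'$ to the complement of $\calN_j$ lowers $L$ by at least some $c_1>0$, which does not shrink with $\calN_j'$. Choose each $\calN_j'$ so that $L$ varies by less than $c_1/2$ on it. Since $L$ is bounded, an orbit makes only finitely many such passages, and it visits $\bigcup_j\calN_j'$ at arbitrarily late times. This proves the claim. The same argument in backward time gives the last assertion of the lemma.

By Proposition~\ref{prop:nhim}, almost every orbit now lies in the basin of the attracting manifold. Let $\iota$ be the inverse of the restriction of $\varpi^0$ to this manifold. It is equivariant by uniqueness. Let $\varpi$ be the asymptotic phase followed by $\varpi^0$. This map is a submersion, so preimages of null sets are null.

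Since $D\varpi^0\,Y_p^0=0$, the reduced field is
\begin{align*}
\big(D\varpi^0\,(Y-KY_p^0)\big)\circ\iota.
\end{align*}
It is continuous in $Y$, and it tends to $X_p$ as $K\to\infty$ and $\eta'\to0$. Finally, choose $\calU'$ with $|\calU'|>c$ and with compact closure in $(\varpi^0)^{-1}(\calU)$. On it, $\varpi$ converges uniformly to $\varpi^0$. \hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:fourier}}\label{app:fourier}

By symmetric Fourier truncation, we may assume that $U_p$ is a trigonometric polynomial. With $S=\sum_j\e^{\ii\phi_j}$,
\begin{align*}
|H|=\sum_{a,a'\ge0}\binom{1/2}{a}\binom{1/2}{a'}\delta^{a+a'}S^a\bar S^{a'}.
\end{align*}
The coefficient of $\e^{\ii m\cdot\phi}$ only involves pairs with $a-a'=\sum_jm_j$, and so at most one pair in each degree. It is a power series in $\delta$ with a nonzero term in each of the degrees $\|m\|_1,\|m\|_1+2,\ldots$. Since $\real H/|H|=(1-\delta\partial_\delta)|H|$, the coefficients of this function are nonzero power series too. So for small $\delta>0$, none of the finitely many Fourier coefficients of $f$ that we need vanishes.

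Dividing by them, we write $U_p=f*V_p$, where $V_p$ is a real invariant trigonometric polynomial that is affine in $p$. On the grid $(2\pi/J)\bbZ^d$ put $c_g=c_*+1+J^{-d}V_p(g)$. As $J\to\infty$, the Riemann sums for $f*V_p$ converge in $C^4$. Also $\sum_gf(\cdot-g)-J^d\hat f(0)\to0$ in $C^4$, because the Fourier coefficients of $f$ decay faster than any power. \hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:program}}\label{app:program}

All norms here are maximum norms. We call a map \emph{elementary} if it is built from rational affine maps, $\max$, and $\min$.

\emph{The machine.}
There is a counter machine that halts on input $n$ exactly when $n\in\calH$ \cite{Minsky}. Encode its current instruction by indicator bits, with the halting bit last, and a counter value $c$ by $a=2^{-c}$. Increment, decrement, and zero test are then $a/2$, $\min(2a,1)$, and $(2a-1)_+$. A value in $[0,1]$ is selected by taking minima with the relevant bits and a maximum over the cases.

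After clipping, we obtain an elementary map $\Psi\colon\bbR^m\to[0,1]^m$ and an initial state $\zeta^0\in[0,1]^m$ that is affine in $\nu$. The last coordinate of $\Psi^t(\zeta^0)$ equals $1$ for some $t$ if $n\in\calH$, and it is always $0$ otherwise.

\emph{Restarts.}
Define an elementary map $F$ on $\xi=(\alpha_1,\alpha_2,\zeta,\Theta,f)$. Put $a_i=\alpha_i-1/2$, let $s_i$ be $4a_i$ clipped to $[-1,1]$, and set
\begin{align*}
\alpha_1'&=\alpha_1+s_1-2s_2,\qquad\alpha_2'=\alpha_2+s_2+2s_1,\\
\zeta'&=\max\big\{\min(\Psi(\zeta),(s_1)_+),\ \min(\zeta^0,(-s_1)_+)\big\},\\
\Theta'&=\Theta+(2-|s_1|-|s_2|)+\min(1,(2\zeta_m-1)_+),\\
f'&=\Theta-1.
\end{align*}
When $s_i=\sgn a_i$, the point $a$ moves with velocity $(-1,3)$ in the first quadrant, and with the rotated velocities in the others. It spirals outward, and $|a_1|+|a_2|$ grows by between $2$ and $4$ per step. The machine is reset while $a_1<0$ and runs while $a_1>0$. Consider sequences with $\xi_{t+1}=F(\xi_t)+\varepsilon_t$.

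(a) \emph{If $n\in\calH$ and $\sum\|\varepsilon_t\|<\infty$, then $f_t\to\infty$.}
Otherwise the nonnegative terms added to $\Theta$ are summable. Then $s_i-\sgn a_i\to0$, so $a$ follows the above velocities up to $o(1)$. Hence there are infinitely many resets, followed by runs whose lengths tend to infinity. The errors tend to zero, so by continuity $\zeta_m$ comes close to $1$ in every late run. This contradicts summability.

(b) \emph{There is $\delta>0$ such that, if $n\notin\calH$, $\|\xi_0\|\le\delta$, and $\|\varepsilon_t\|\le2\delta^{t+1}$, then $f_t<0$ for $t\ge1$.}
For small $\delta$, the point $\alpha$ stays within $4\delta<1/4$ of the exact integer orbit from $0$. So $s_i=\pm1$ exactly, and the first step is a reset. A run that follows a reset at time $t$ lasts at most $c_2(t+1)$ steps, for an absolute constant $c_2$. If $L_\Psi\ge1$ is a Lipschitz constant of $\Psi$, the error in $\zeta$ during this run is at most $4(L_\Psi^{c_2}\delta)^{t+1}$. This is below $1/2$ for small $\delta$. Thus only the errors are added to $\Theta$, and $|\Theta|\le4\delta$.

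\emph{Growing scale.}
Multiply every additive constant in the expression for $F$, including $\zeta^0$, by a new variable $\varsigma$. This gives a homogeneous map $F^{\mathrm h}$ with $F^{\mathrm h}(\varsigma,\varsigma\xi)=\varsigma F(\xi)$ for $\varsigma>0$. For a large integer $\Lambda$, put
\begin{align*}
\hat F(\varsigma,\Xi)=\Lambda\big(\varsigma_+,F^{\mathrm h}(\varsigma_+,\Xi)\big).
\end{align*}
Iterate $\hat F$, adding at each step $b_t\in[b/2,2b]$ to $\varsigma$ and an error of norm at most $C'\le b/4$. After one step, $\varsigma\ge b/4$.

If $\varsigma_0\ge b/4$, then $0\le\varsigma_{t+1}-\Lambda\varsigma_t\le3b$ and $\varsigma_t\ge\Lambda^tb/4$. So $\xi_t=\Xi_t/\varsigma_t$ satisfies $\|\xi_{t+1}\|\le\|F(\xi_t)\|+1$ and
\begin{align*}
\|\xi_{t+1}-F(\xi_t)\|\le12\Lambda^{-t-1}(\|F(\xi_t)\|+1).
\end{align*}
Since $\|F(\xi)\|\le\|\xi\|+3$, we have $\|\xi_t\|\le\|\xi_0\|+4t$. We can therefore fix $\Lambda$ so that the last display is at most $(1+\|\xi_0\|)\delta^{t+1}$. Then (a) applies when $n\in\calH$, and (b) applies when $n\notin\calH$ and $\|\xi_0\|\le\delta$.

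\emph{One layer per step.}
Using $\max(a,a')=a+(a'-a)_+$, write $\hat F$ as a composition of $M$ maps of the form $q\mapsto W_iq+W_i'q_+$. The parameter $\nu$ enters affinely. Arrange the $M$ intermediate vectors in a cycle of blocks, each feeding the next, and update all blocks at once. This defines $W$ and $W'$. Let $q_1$ and $q_2$ be the coordinates $\varsigma$ and $\varsigma f$ of the first block.

Under \eqref{eq:rnn}, the first block, sampled every $M$ steps, follows the iteration above with $C'$ a fixed multiple of $C$. There are $M$ such interleaved sequences, and (a) gives assertion 1). If $\|q^0\|\le C$, each of them starts, at a time in $\{1,\ldots,M\}$, with $\varsigma_0\ge b/4$ and $\|\xi_0\|\le4C'/b$. For large $b$ this is at most $\delta$, and (b) gives assertion 2) with $j_0=M+1$. \hfill\IEEEQED

\end{document}
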